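# Low-Order Sum-of-Squares Certificates of Echo States for All Inputs Stop at Spectral Radius 1/√2 in I.I.D. Sub-Gaussian Reservoirs

Claude

*Autonomous unpublished manuscript*

## Abstract

An echo state network (ESN) is built around a large random reservoir, which must be scaled so that it forgets its initial state. Zhang, Miller, and Wang showed that the scaling allowed by the classical sufficient condition is asymptotically half of that allowed by the necessary condition. We determine how much of this gap can be removed by sum-of-squares Lyapunov certificates that, like the classical condition, hold for all input weights and all inputs. Let the $N\times N$ reservoir have independent weights with a fixed centered sub-Gaussian law. For an absolute constant $c>0$, with high probability, a quadratic certificate exists up to nominal spectral radius $1/\sqrt2-N^{-c}$, and no certificate of order at most $N^c$ exists beyond $1/\sqrt2+N^{-c}$. Within this class, the gap therefore falls from 2 to exactly $\sqrt2$. The lower bound uses no complexity assumption and no bound on the coefficients of the certificate. A transfer theorem, which replaces rotational invariance, lets it cover Bernoulli and sparse reservoirs as well as Gaussian ones.

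**Index Terms:** Concentration of measure; echo state networks; echo state property; numerical radius; random matrix theory; sum of squares

## I. Introduction

Echo state networks (ESNs) model nonlinear systems by driving a fixed random recurrent layer, the reservoir, and training only a readout [1], [2]. The method relies on the *echo state property* (ESP), which asks that the input history determine the state. Larger weights give a longer memory but endanger this property. A designer therefore wants the largest scaling at which the ESP can be guaranteed.

Jaeger proved that a largest singular value below 1 is sufficient, and that a spectral radius of at most 1 is necessary when zero input is allowed [1]. Buehner and Young refined the sufficient condition by a diagonal change of norm [3]. The necessary condition is not sufficient in general [4], and input-dependent forms of the ESP have also been studied [5], [6].

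Zhang, Miller, and Wang compared these conditions on Gaussian, Bernoulli, and sparse reservoirs [7]. They proved that Jaeger's two scaling bounds differ asymptotically by a factor of 2, and found numerically that diagonal scaling gains little. They attributed the conservativeness of [3] to its restriction to diagonal matrices.

There are many ways to lift that restriction. One can use full quadratic forms and linear matrix inequalities [8], polynomial Lyapunov functions [9], or state-dependent contraction metrics [10]. The usual way to verify such a function is to write its decrease as a sum of squares (SOS). We ask how much of the factor 2 this approach can recover.

Earlier degree lower bounds for Lyapunov functions concern specially constructed systems [11]. The closest results for random matrices concern a different task, bounding a symmetric quadratic form over the hypercube. For Gaussian couplings, Bandeira, Kunisky, and Wein gave conditional evidence that the spectral bound cannot be improved efficiently [12]. Mohanty, Raghavendra, and Xu reduced the SOS version to the problem of excluding a Boolean vector from a random subspace, and treated degree four [13]. Ghosh *et al.* reached polynomial degree [14]. We use their theorem and borrow the idea of applying it inside a leading eigenspace. That reduction needs uniformly distributed eigenspaces, which Bernoulli and sparse reservoirs do not have.

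This paper makes three contributions, all for i.i.d. sub-Gaussian weights. First, we prove a transfer theorem: any typical property of a pair of $N\times N^{3/4}$ Gaussian matrices is realized by a pair on which the reservoir acts in a prescribed way, up to a small error. Second, we convert this approximate relation into an exact obstruction to Lyapunov certificates, however large or ill-conditioned their coefficients are. Third, we conclude that for certificates valid for all inputs, the asymptotic gap equals $\sqrt2$ at every order from 2 to $N^c$. That $\sqrt2$ is attainable follows from known facts about the numerical radius [15]–[17]. The new part is the lower bound.

Section II defines the model and the certificates. Section III develops the random matrix results, including the transfer theorem. Section IV proves the lower bound, and Section V concludes.

## II. ESN Formulation

### A. State and Perturbation Equations

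We consider the network without output feedback,

$$x(n+1)=\tanh\big(Wx(n)+W_{\rm in}u(n+1)\big),\qquad x(n)\in[-1,1]^N. \tag{1}$$

An infinitesimal perturbation of the state evolves according to

$$z(n+1)=\Lambda(x(n+1))\,Wz(n),\qquad \Lambda(x)=\operatorname{diag}(1-x_i^2). \tag{2}$$

If $W_{\rm in}$ and the input are unrestricted, the next state can be any point of $(-1,1)^N$.

### B. Random Reservoirs

Fix a real sub-Gaussian law with mean 0 and variance 1. Let $W_N$ have i.i.d. entries with this law, and put

$$A=W_N/\sqrt N,\qquad W=\rho A,\qquad \rho>0.$$

After normalization this includes the three ensembles of [7], with any fixed connectivity in the sparse case. The spectral radius of $A$ tends to 1 [18], [19], so we call $\rho$ the nominal spectral radius.

We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_F$ for the Frobenius norm. "With high probability" (w.h.p.) means with probability tending to 1, and $N$ is always taken large. Constants $C$ and $O(\cdot)$ may depend on the weight law.

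### C. The ESP and Its Certificates

**Definition 1 (Jaeger [1]).** The network has the ESP if any two left-infinite state sequences that satisfy (1) with the same input sequence coincide.

A function of $(x,x',z)\in[-1,1]^{2N}\times\mathbb R^N$ has *order at most $d$* if it is a finite sum of terms $g(x,x')\,m(z)$, where $g$ is a continuous function of at most $d$ coordinates and $m$ is a monomial of degree at most $d$. Every polynomial of degree at most $d$ qualifies.

**Definition 2.** A *certificate of order $d$* for $W$ consists of a number $\gamma\in(0,1)$ and finitely many functions $V(x,z)$, $f_l(x,x',z)$ of order at most $d$. We require $V(x,0)=0$, $V(x,z)>0$ for $z\ne0$, and

$$\gamma V(x,z)-V\big(x',\Lambda(x')Wz\big)=\sum_l f_l(x,x',z)^2 \tag{3}$$

for all $x,x'\in[-1,1]^N$ and $z\in\mathbb R^N$.

The conditions of [1] and [3] give certificates of order 2, with $V=\|z\|^2$ and $V=\|Dz\|^2$ for a diagonal $D$. Nonnegative continuous multipliers that involve few neurons are covered, since their square roots can be absorbed into the $f_l$. So are SOS proofs from the usual sector inequalities: for $z'=\Lambda Wz$,

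$$z_i'\big((Wz)_i-z_i'\big)=\Lambda_{ii}(1-\Lambda_{ii})(Wz)_i^2 \tag{4}$$

is the square of a function of order 1.

**Lemma 1.** If $W$ has a certificate, the ESP holds for every $W_{\rm in}$ and every input set.

*Proof.* Let $v_+$ be the maximum of $V$ over $\|z\|\le1$, and let $v_->0$ be its minimum over $\|z\|=1/2$. Choose $n$ with $\gamma^nv_+<v_-$. By (2) and (3), no $n$-step Jacobian maps a point of the unit ball to a vector of norm $1/2$. Every $n$-step state map is therefore $\tfrac12$-Lipschitz on the cube, which gives the ESP. ∎

## III. Random Matrix Results for Reservoirs

### A. The Numerical Radius

The numerical radius of $W$ is $w(W)=\max\{|v^*Wv|:v\in\mathbb C^N,\ \|v\|=1\}$. Define

$$H_\omega=\frac{e^{\mathrm i\omega}A+e^{-\mathrm i\omega}A^T}{\sqrt2},\qquad H=\frac{A+A^T}{\sqrt2},\qquad K=\frac{A-A^T}{\sqrt2}.$$

Then $A=(H+K)/\sqrt2$ and $w(A)=\max_\omega\|H_\omega\|/\sqrt2$. We need two known results.

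**Theorem 1 (Erdős, Yau, and Yin [20]).** Let a real symmetric or complex Hermitian matrix have independent centered entries on and above the diagonal, with variance 1 and uniformly subexponential tails. Divide it by $\sqrt N$. With probability at least $1-N^{-10}$, each eigenvalue is within $N^{-1/2}$ of the corresponding quantile of the semicircle law on $[-2,2]$.

**Corollary 1.** W.h.p., for all $\omega$, each eigenvalue of $H_\omega$ is within $N^{-1/3}$ of its semicircle quantile. In particular,

$$\|H\|,\|K\|\le2+N^{-1/3},\qquad \|A\|\le3,\qquad |w(A)-\sqrt2|\le N^{-1/3}.$$

*Proof.* Replacing the diagonal of $H_\omega$ by independent entries $\pm N^{-1/2}$ changes the matrix by $O(\sqrt{\log N/N})$ in norm, w.h.p. Apply Theorem 1 at $N$ equally spaced angles, and use the Lipschitz dependence on $\omega$. ∎

The limit $\sqrt2$ was obtained for complex matrices in [16] and refined in [17].

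**Theorem 2 (Ando [15]).** If $w(B)\le1$, there is a Hermitian $Z$ with $\begin{pmatrix}I+Z&B\\B^*&I-Z\end{pmatrix}\succeq0$.

This yields the following form of the classical circle criterion.

**Lemma 2.** If $w(W)<1$, then $W$ has a certificate of order 2.

*Proof.* Choose $w(W)<a<b<1$ and apply Theorem 2 to $W/a$. Taking real parts, we may assume that $Z$ is real. Multiply the block matrix by $a/b$ and add $(1-a/b)I$. With $Q=I-(a/b)Z$, we get

$$\begin{pmatrix}2I-Q&W/b\\W^T/b&Q\end{pmatrix}\succ0.$$

Let $\Psi$ be this quadratic form evaluated at $(z',-bz)$. Then

$$b^2z^TQz-z'^TQz'=\Psi+2z'^T(Wz-z').$$

Substitute $z'=\Lambda(x')Wz$ and use (4). This is (3) with $V=z^TQz$ and $\gamma=b^2$. ∎

### B. Gaussian Structure Inside a Non-Gaussian Reservoir

Call a matrix with $N$ rows *standard* if its entries are i.i.d. $\mathcal N(0,1/N)$. Put $q=\lceil N^{3/4}\rceil$.

We use the Bernstein, Hanson–Wright, Chevet, and Gaussian isoperimetric inequalities in their usual forms [21], together with the following result.

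**Theorem 3 (McMullen's inequality; see Vitale [22]).** For a bounded set $\mathcal T\subset\mathbb R^J$ and $g\sim\mathcal N(0,I_J)$,

$$(2\pi)^{-J/2}\int e^{-\operatorname{dist}(v,\mathcal T)^2/2}\,dv\le\exp\Big(E\sup_{t\in\mathcal T}\langle g,t\rangle\Big).$$

**Theorem 4 (Transfer).** There is an absolute constant $c_1>0$ with the following property. Let $\mathcal P_N$ be a deterministic Borel set of pairs of $N\times q$ matrices that contains an independent standard pair with probability at least $9/10$. For $A$ as in Section II-B, w.h.p. there is a pair $(X,R)\in\mathcal P_N$ with

$$\big\|AX-\sqrt2\,X-R/\sqrt2\big\|\le N^{-c_1}. \tag{5}$$

The proof generates a wider pair that satisfies such a relation, using a noisy Chebyshev recursion. We bound its density by a Gaussian density, move it to a nearby typical point, and then reduce its width. Averaging the density of noisy dynamics over the weights is an idea from spin glass theory [23], [24]. Combining a density bound with concentration is the blowing-up method [25].

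*Proof.* Put

$$p=\lceil N^{4/5}\rceil,\quad \ell=\lceil N^{3c_1}\rceil,\quad \sigma=\ell^{-10},\quad \kappa=\ell^{-6},\quad J=(\ell+1)Np.$$

The notation $\tilde O(\cdot)$ hides a power of $\ell$ with an absolute exponent. We choose $c_1$ so small that the finitely many such powers below are dominated by the fixed powers of $N$ with which they are compared.

Let $G_0,\dots,G_{\ell+1}$ be standard $N\times p$ matrices, independent of each other and of $A$. Set $Y_{-1}=0$, $Y_0=G_0$, and

$$\begin{aligned}Y_{k+1}&=HY_k-Y_{k-1}+\sigma G_{k+1},\qquad 0\le k<\ell,\\ Y_{\ell+1}&=K\bar Y+\sigma G_{\ell+1},\qquad \bar Y=\ell^{-1/2}\sum_{k=0}^{\ell-1}Y_k.\end{aligned} \tag{6}$$

For any block matrix $Y=[Y_0,\dots,Y_{\ell+1}]$, define $\bar Y$ in the same way, and let

$$\Delta(Y)=A\bar Y-\sqrt2\,\bar Y-Y_{\ell+1}/\sqrt2,$$

$$T=\sqrt{N/2}\,\Big[\sum_{k=0}^{\ell-1}\big(Y_{k+1}Y_k^T+Y_kY_{k+1}^T\big)+Y_{\ell+1}\bar Y^T-\bar YY_{\ell+1}^T\Big].$$

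Let $\mathcal E$ be the deterministic set of all $Y$ such that

$$\|Y^TY-I\|\le\kappa,\qquad \text{each row has norm}\le N^{-1/20},\qquad \sum_{e:\,|T_e|>\sigma}T_e^2\le\sigma J, \tag{7}$$

where $e$ ranges over matrix entries.

*Step 1: W.h.p., the matrix generated by (6) lies in $\mathcal E$ and satisfies $\|\Delta(Y)\|\le C\ell^{-1/2}$.*

Let $U_{-1}=0$, $U_0=1$, and $U_{k+1}(t)=tU_k(t)-U_{k-1}(t)$. These polynomials are orthonormal for the semicircle law. For $k\le\ell$ and $|t|\le2+N^{-1/3}$, we have $|U_k(t)|\le2(k+1)$ and $|U_k'(t)|=\tilde O(1)$. Put

$$F_k=U_k(H)\ \ (k\le\ell),\qquad \Phi=\ell^{-1/2}\sum_{k=0}^{\ell-1}F_k,\qquad F_{\ell+1}=K\Phi.$$

We claim that w.h.p.

$$N^{-1}\operatorname{tr}(F_j^TF_k)=\delta_{jk}+\tilde O(N^{-1/3}). \tag{8}$$

For $j,k\le\ell$, this follows from Corollary 1. If exactly one index is $\ell+1$, the trace is zero because $K$ is antisymmetric.

For the remaining case, condition on the unordered pairs $\{A_{ij},A_{ji}\}$. This fixes $H$ and all $|K_{ij}|$, and leaves independent uniform signs above the diagonal of $K$. The conditional mean of $K^TK$ is $\operatorname{diag}(\sum_iK_{ij}^2)$, which is $I+O(N^{-1/3})$ w.h.p. Moreover, $\|K\Phi\|_F^2$ is a quadratic form in at most $N^2$ signs. Its matrix has norm at most $2\|\Phi\|^2\max K_{ij}^2=\tilde O(1/N)$, so its conditional variance is $\tilde O(1)$. This proves (8).

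For a fixed matrix $B$, the Hanson–Wright inequality and a net of the sphere give

$$\|G_0^TBG_0-N^{-1}(\operatorname{tr}B)I\|\le C\|B\|\sqrt{p/N}$$

with probability at least $1-2e^{-p}$. Hence $Y^\circ=[F_0G_0,\dots,F_{\ell+1}G_0]$ has Gram matrix $I+\tilde O(N^{-1/10})$. For $k\le\ell$,

$$Y_k-F_kG_0=\sigma\sum_{j=1}^kU_{k-j}(H)G_j.$$

All $\|G_j\|$ are at most 2 w.h.p. Including the last block, we obtain $\|Y-Y^\circ\|=O(\sigma\ell^3)$. This gives the first condition in (7).

Given $A$, the entries of $Y$ are centered Gaussian variables of variance $\tilde O(1/N)$. Its rows therefore have norm $\tilde O(\sqrt{p/N})$ w.h.p., which gives the second condition.

Given $A$, the $p$ columns of the recursion are independent. Each entry of $T$ is thus a sum of $p$ independent variables of subexponential norm $\tilde O(N^{-1/2})$. By Bernstein's inequality, w.h.p. every entry of $T-E[T|A]$ is $\tilde O(\sqrt{p/N})$, and so at most $\sigma/2$ in modulus. Also $\|E[Y_jY_k^T|A]\|=\tilde O(p/N)$, whence $\|E[T|A]\|_F^2=\tilde O(p^2)$. Whenever $|T_e|>\sigma$, we have $|T_e|\le2|E[T_e|A]|$. The third condition follows.

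Finally, summing (6) gives

$$H\bar Y-2\bar Y=\ell^{-1/2}\Big(Y_\ell-Y_{\ell-1}-Y_0-\sigma\sum_{k=1}^{\ell}G_k\Big).$$

Together with the equation for $Y_{\ell+1}$, this bounds $\Delta(Y)$ as claimed.

*Step 2: On $\mathcal E$, the density of $Y$ is at most $e^{C\kappa J}$ times the standard density.*

Fix a point $Y\in\mathcal E$. Define a linear map $L:\mathbb R^{N\times N}\to\mathbb R^J$ and two vectors in $\mathbb R^J$ by

$$L\xi=\tfrac1{\sqrt2}\big((\xi+\xi^T)Y_0,\dots,(\xi+\xi^T)Y_{\ell-1},\ (\xi-\xi^T)\bar Y\big),$$

$$\theta=\sqrt N\,(Y_1,\dots,Y_{\ell+1}),\qquad b=\theta+\sqrt N\,(Y_{-1},\dots,Y_{\ell-2},0).$$

Let $\xi$ be a fresh copy of $W_N$, let $g\sim\mathcal N(0,I_J)$ be independent of it, and let $f$ be the density of $L\xi+\sigma g$. Multiply the Gaussian transition densities in (6) and average over $A$. In the coordinates $\sqrt N\,Y$, the density at our point is the Gaussian density of $\sqrt N\,Y_0$ times $f(b)$. Since $\|\theta\|^2\le(1+\kappa)J$, it suffices to prove

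$$f(b)\le(2\pi)^{-J/2}e^{-J/2+C\kappa J}. \tag{9}$$

By (7), $\|L\|\le2$, each column of $L$ has norm at most $2N^{-1/20}$, and $\langle\theta,b\rangle\ge(1-2\kappa)J$. Also $L^T\theta=T$. We can write $T=\sqrt{N/2}\,Y(\Omega\otimes I_p)Y^T$ with $\|\Omega\|_F^2=2\ell+2$, so $\|T\|_F^2\le(1+\kappa)^2J$.

Tilt the law of $L\xi+\sigma g$ by $e^{\langle\theta,\cdot\rangle}$, and call the new density $f_\theta$. The logarithmic moment generating function of one weight is at most $(\frac12+C\sigma)t^2$ for $|t|\le\sigma$, and at most $Ct^2$ for all $t$. The third condition in (7) therefore gives

$$f(b)=e^{-\langle\theta,b\rangle+\sigma^2\|\theta\|^2/2}\,E\big[e^{\langle T,\xi\rangle}\big]f_\theta(b)\le e^{-J/2+C\kappa J}f_\theta(b). \tag{10}$$

Under the tilt, the weights remain independent and $g$ is only translated. Let $\chi_e$ be the characteristic function of the tilted weight $\xi_e$. Fourier inversion gives

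$$f_\theta(b)\le(2\pi)^{-J}\int e^{-\sigma^2\|u\|^2/2}\prod_e\big|\chi_e\big((L^Tu)_e\big)\big|\,du. \tag{11}$$

The region $\|u\|^2>\sigma^{-3}J$ contributes at most $e^{-J/(4\sigma)}(4\pi/\sigma^2)^{J/2}\le1$ to the integral.

If $|T_e|\le\sigma$, the tilted weight has variance $1+O(\sigma)$ and a bounded third absolute moment. Hence $|\chi_e(t)|\le e^{-\beta t^2/2}$ for $|t|\le\sigma$, where $\beta=1-C\sigma$.

For $\|u\|^2\le\sigma^{-3}J$, let $s$ be the restriction of $L^Tu$ to the entries where $|T_e|>\sigma$ or $|(L^Tu)_e|>\sigma$. There are at most $6\sigma^{-5}J$ such entries, so $\|s\|_1\le5\sigma^{-4}J$ by Cauchy–Schwarz. Put $\Sigma=\sigma^2I+\beta LL^T$. The integrand in (11) is at most

$$\exp\Big(-\tfrac12\big[\sigma^2\|u\|^2+\beta\|L^Tu-s\|_F^2\big]\Big)\le\exp\Big(-\tfrac12\big\|\Sigma^{1/2}u-\beta\Sigma^{-1/2}Ls\big\|^2\Big).$$

To see the inequality, complete the square for a fixed $s$ and discard the minimum of the bracket, which is nonnegative.

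Let $\mathcal T=\{\beta\Sigma^{-1/2}Ls:\|s\|_1\le5\sigma^{-4}J\}$. Since the columns of $L$ are short,

$$E\sup_{t\in\mathcal T}\langle g,t\rangle\le C\sigma^{-5}N^{-1/20}\sqrt{\log N}\;J\le\kappa J.$$

By Theorem 3, the integral in (11) is at most

$$1+(2\pi)^{J/2}(\det\Sigma)^{-1/2}e^{\kappa J}. \tag{12}$$

To bound the determinant, consider those $u=(u_0,\dots,u_\ell)$ with $Y^Tu_k=0$ for all $k$. They form a subspace of codimension at most $(\ell+2)pJ/N\le\sigma^2J$. Put $B_1=\sum_{k<\ell}u_kY_k^T$ and $B_2=u_\ell\bar Y^T$. Then $B_1^2=B_2^2=0$, and so

$$\|L^Tu\|_F^2=\tfrac12\|B_1+B_1^T\|_F^2+\tfrac12\|B_2-B_2^T\|_F^2=\|B_1\|_F^2+\|B_2\|_F^2\ge(1-\kappa)\|u\|^2.$$

All but $\sigma^2J$ eigenvalues of $\Sigma$ are thus at least $1-C\kappa$, and the others are at least $\sigma^2$. Hence $\det\Sigma\ge e^{-C\kappa J}$. Now (10)–(12) prove (9).

*Step 3: Moving to a typical point.*

Let $S$ be a uniformly random $p\times q$ matrix with orthonormal columns. Let $\mathcal G$ be the set of $Y'$ with

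$$\|Y'\|\le2,\qquad \Pr\nolimits_S\big((\bar Y'S,\,Y'_{\ell+1}S)\in\mathcal P_N\big)\ge\tfrac12.$$

If $Y'$ is standard and independent of $S$, the displayed pair is an independent standard pair. By Markov's inequality, $\mathcal G$ has standard measure at least $1/2$.

By Gaussian isoperimetry, the points at Frobenius distance at least $2\ell^{-2}\sqrt p$ from $\mathcal G$ have standard measure at most $\exp(-2\ell^{-4}Np)$. We also have $C\kappa J\le\ell^{-4}Np$. Steps 1 and 2 therefore show that w.h.p. our $Y$ is within that distance of some $Y'\in\mathcal G$. For this $Y'$,

$$\|\Delta(Y')\|_F\le C\ell^{-1/2}\sqrt p,\qquad \|\Delta(Y')\|\le C.$$

Write $S=\Gamma(\Gamma^T\Gamma)^{-1/2}$, where $\Gamma$ has i.i.d. $\mathcal N(0,1)$ entries. Its least singular value exceeds $\sqrt p/2$ w.h.p. Chevet's inequality gives $E\|B\Gamma\|\le\|B\|_F+\sqrt q\,\|B\|$ for fixed $B$. So, with probability at least $2/3$ over $S$,

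$$\|\Delta(Y')S\|\le C\big(\ell^{-1/2}+\sqrt{q/p}\big)\le N^{-c_1}.$$

Since $2/3+1/2>1$, some $S$ satisfies this bound and also has $(\bar Y'S,Y'_{\ell+1}S)\in\mathcal P_N$. This pair satisfies (5). ∎

## IV. Why Certificates of Higher Order Do Not Close the Gap

A periodic sequence of slopes that amplifies a perturbation would rule out every certificate. Such a sequence need not exist. We instead construct one that exists as far as sums of squares of low degree can tell.

A *pseudoexpectation of degree $D$* is a linear functional $\tilde E$ on polynomials of degree at most $D$, with $\tilde E1=1$ and $\tilde Ef^2\ge0$ whenever $\deg f^2\le D$. It *satisfies* $g=0$ if $\tilde E(gf)=0$ whenever $\deg(gf)\le D$. The next result is [14, Theorem 1.4], specialized to $2N\le q^{1.4}$ vectors.

**Theorem 5 (Ghosh, Jeronimo, Jones, Potechin, and Rajendran [14]).** There is an absolute constant $c_0>0$ with the following property. Let $g_1,\dots,g_{2N}$ be i.i.d. $\mathcal N(0,I_q)$. W.h.p. there is a pseudoexpectation of degree $N^{c_0}$ in $v\in\mathbb R^q$ that satisfies $v_j^2=1/q$ for all $j$ and $\langle g_i,v\rangle^2=1$ for all $i$.

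Fix

$$c=\tfrac14\min(c_0,c_1,\tfrac13),\qquad m=\lceil N^{2c}\rceil,\qquad M=A/\sqrt2.$$

For $s,t\in\{\pm1\}^N$, let $P$ be the diagonal matrix with entries $P_i=(1+s_it_i)/2\in\{0,1\}$. It records which neurons have slope 1 and which are saturated. The degree of a function on this Boolean cube is the degree of its multilinear representation.

**Lemma 3.** W.h.p. there are a pseudoexpectation of degree $N^{c_0}$ on functions of $(s,t)\in\{\pm1\}^{2N}$ and indices $i,j$ such that $B=M(PM)^{m-1}$ satisfies $\tilde EB_{ij}^2\ge N^{-4}$.

*Proof.* Let $\mathcal P_N$ consist of the pairs $(X,R)$ for which $X$ has least singular value at least $1/2$ and the $2N$ rows of $\sqrt{N/2}\,(X\pm R)$ satisfy the conclusion of Theorem 5. This set is semialgebraic, and it contains an independent standard pair w.h.p. Take the pair given by Theorem 4, and substitute

$$s=\sqrt{N/2}\,(X+R)v,\qquad t=\sqrt{N/2}\,(X-R)v.$$

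The resulting pseudoexpectation satisfies $s_i^2=t_i^2=1$, so it is well defined on functions on the cube. Write $\|f\|_\sim=(\tilde E\|f\|^2)^{1/2}$. This is a Hilbert seminorm on functions of degree at most $N^{c_0}/2$. Every function to which we apply it has degree at most $2m+2$.

Put

$$z=\frac{s+t}2=\sqrt{N/2}\,Xv,\qquad r=\frac{s-t}2=\sqrt{N/2}\,Rv.$$

On the cube, $Pz=z$ and $Pr=0$. Therefore

$$h:=PMz-z=P(Mz-z-r/2).$$

Multiplication by $P$ does not increase the seminorm, because $\|f\|^2-\|Pf\|^2=\|(I-P)f\|^2$. Using $\tilde E\|v\|^2=1$ and (5), we obtain

$$\|z\|_\sim\ge\sqrt{N/8},\qquad \|h\|_\sim\le N^{1/2-c_1}. \tag{13}$$

Thus $z$ is almost fixed by $PM$. We must show that the error stays small for $m$ steps, although $\|M\|$ is about $\sqrt2$. The numerical radius provides this control.

Let $\epsilon_k=(PM)^kz-z$. Then $\epsilon_0=0$, $\epsilon_{k+1}=PM\epsilon_k+h$, and $P\epsilon_{k+1}=\epsilon_{k+1}$. Hence

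$$\|\epsilon_{k+1}\|^2=\langle\epsilon_{k+1},M\epsilon_k\rangle+\langle\epsilon_{k+1},h\rangle. \tag{14}$$

By Parseval's identity, every finitely supported sequence of real vectors satisfies

$$\sum_k\langle y_{k+1},My_k\rangle\le w(M)\sum_k\|y_k\|^2.$$

The difference of the two sides is a positive semidefinite quadratic form, so the inequality persists under $\tilde E$.

Set $\nu=1+3/m$ and $\Xi^2=\sum_{k=1}^m\nu^{-2k}\|\epsilon_k\|_\sim^2$. Multiply (14) by $\nu^{-2k-2}$, sum over $0\le k<m$, and apply $\tilde E$. This gives

$$\Xi^2\le\frac{w(M)}{\nu}\,\Xi^2+\sqrt m\;\Xi\,\|h\|_\sim.$$

Corollary 1 gives $w(M)\le1+1/m$, so $1-w(M)/\nu\ge1/m$. By (13) and $3c<c_1$,

$$\|\epsilon_m\|_\sim\le\nu^m\,\Xi\le e^3m^{3/2}N^{1/2-c_1}=o(\sqrt N).$$

It follows that $\|PBz\|_\sim=\|z+\epsilon_m\|_\sim\ge1$. Since $z_j^2=P_j$,

$$B_{ij}^2-(P_iB_{ij}z_j)^2=\big((1-P_iP_j)B_{ij}\big)^2.$$

The triangle inequality now gives $1\le\sum_{i,j}\|B_{ij}\|_\sim$, so some term is at least $N^{-2}$. ∎

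We can now prove the main result.

**Theorem 6.** Let the weights be i.i.d. with a fixed sub-Gaussian law of mean 0 and variance 1. W.h.p. both of the following hold.

1. For every $\rho\le1/\sqrt2-N^{-c}$, the matrix $\rho A$ has a certificate of order 2.
2. For every $\rho\ge1/\sqrt2+N^{-c}$, the matrix $\rho A$ has no certificate of order $d\le N^c$.

*Proof.* Part 1 follows from Corollary 1 and Lemma 2.

For part 2, take $\tilde E,i,j$ from Lemma 3. A weight has modulus at least $1/2$ with a fixed positive probability. By a union bound, w.h.p. every ordered pair of neurons is joined by a path of two such weights. So there is an index $k$ with $|M_{jk}M_{ki}|\ge1/(8N)$. None of these events depends on $\rho$.

Write $W=\mu M$, where $\mu=\sqrt2\rho\ge1+N^{-c}$, and suppose that (3) holds. Let $e_1,\dots,e_N$ be the coordinate vectors and $\mathbf 1$ their sum. Consider the states

$$x(0)=\mathbf 1-e_j,\qquad x(n)=(I-P)\mathbf 1\quad(1\le n<m),$$

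$$x(m)=\mathbf 1-e_i,\qquad x(m+1)=\mathbf 1-e_k,\qquad x(m+2)=x(0).$$

The slope matrices at times $1,\dots,m+2$ are $P,\dots,P,\ e_ie_i^T,\ e_ke_k^T,\ e_je_j^T$. Start (2) from $z(0)=\tau e_j$, with $\tau\in\mathbb R$. The perturbation returns exactly to its initial line:

$$z(m+2)=a\,\tau e_j,\qquad a=\mu^{m+2}M_{jk}M_{ki}B_{ij}.$$

Since $\mu^m\ge\exp(N^c/2)$, Lemma 3 gives

$$\tilde Ea^2\ge\frac{\exp(N^c)}{64N^6}>1. \tag{15}$$

Each coordinate of $x(n)$ depends on at most two Boolean variables, and $z(n)$ has degree at most $2(m-1)$. Along this path, $V$ and every $f_l$ therefore have degree at most $2md$. As $4md\le N^{c_0}$, we may apply $\tilde E$ to (3) at each step. Chaining the resulting inequalities gives

$$\tilde E\,\varphi(a\tau)\le\gamma^{m+2}\varphi(\tau),\qquad\text{where }\ \varphi(\tau)=V(x(0),\tau e_j).$$

The polynomial $\varphi$ vanishes at 0 and is positive elsewhere. It thus has even degree $2b\ge2$ and a positive leading coefficient. Dividing by $\tau^{2b}$ and letting $\tau\to\infty$ yields $\tilde Ea^{2b}<1$.

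On the other hand, $y^{2b}-1-b(y^2-1)$ is a nonnegative polynomial in one variable, and hence a sum of squares. By (15),

$$\tilde Ea^{2b}\ge1+b(\tilde Ea^2-1)>1,$$

a contradiction. ∎

**Corollary 2 (Gap at Order $d$).** Let $\alpha_d$ be the supremum of the $\alpha>0$ for which $\alpha W_N$ has a certificate of order $d$. Under the assumptions of Theorem 6,

$$r_d=\frac{|\lambda_{\max}(W_N)|^{-1}}{\alpha_d}\longrightarrow\sqrt2$$

in probability, uniformly over $2\le d\le N^c$.

*Proof.* W.h.p., $|\sqrt N\alpha_d-1/\sqrt2|\le N^{-c}$ for all these $d$. Also $|\lambda_{\max}(W_N)|/\sqrt N\to1$. ∎

The corresponding ratio for Jaeger's condition tends to 2 [7, Theorem 6].

One might suspect that certificates cease to exist at $1/\sqrt2$ simply because the ESP fails there for some input. We check that this is not so for Gaussian weights, making no attempt to optimize the margin.

**Proposition 1.** For Gaussian weights there is $\delta>0$ such that, w.h.p., for every $\rho<(1+\delta)/\sqrt2$ the ESP holds for all $W_{\rm in}$ and all inputs.

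*Proof.* Let $\delta$ be small and put $W_1=(1+\delta)M$. The constants below do not depend on $\delta$.

Suppose that two different state sequences, indexed by $n\le0$, share an input. Multiply their difference by $((1+\delta)/(\sqrt2\rho))^n$, extend it by zero to $n>0$, and normalize. We obtain a sequence with $\sum_n\|z(n)\|^2=1$ and $z(n)=\Lambda_nW_1z(n-1)$, where $\Lambda_n$ is diagonal with entries in $[0,1]$. Put $r(n)=W_1z(n-1)-z(n)$, so that $z_i(n)r_i(n)\ge0$.

By Corollary 1, $Q_\omega=(1+2\delta)I-(1+\delta)H_\omega/2$ is positive semidefinite. With $\hat z(\omega)=\sum_nz(n)e^{\mathrm in\omega}$, Parseval's identity gives

$$\sum_{n,i}|z_i(n)r_i(n)|+\frac1{2\pi}\int_0^{2\pi}\hat z^*Q_\omega\hat z\,d\omega=2\delta. \tag{16}$$

Take a $\delta$-net of $O(1/\delta)$ angles. At each of them, $Q_\omega$ has $O(\delta^{6/5}N)$ eigenvalues below $\delta^{4/5}$, by Corollary 1. Let $F_0$ be spanned by the real and imaginary parts of the vectors in all these eigenspaces, and let $F=F_0+W_1F_0$. Then $\dim F=O(\delta^{1/5}N)$. Rounding $\omega$ to the net changes the integral in (16) by $O(\delta)$. Hence $\sum_n\operatorname{dist}(z(n),F_0)^2=O(\delta^{1/5})$, and both $z$ and $r$ are within $O(\delta^{1/10})$ in $\ell^2$ of $F$-valued sequences.

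The subspace $F$ depends only on $A$, and its law is rotation invariant. Since $\sqrt{2/\pi}>3/4$, the Dvoretzky–Milman theorem [21] shows that, for small $\delta$, w.h.p. $\|f\|_1\ge\frac34\sqrt N\|f\|$ for all $f\in F$. The vector of absolute values of each nonzero $f\in F$ then makes an angle of at most $\arccos\frac34$ with $\mathbf 1$. Consequently $\sum_i|f_ig_i|\ge\frac18\|f\|\|g\|$ for $f,g\in F$, and (16) gives

$$\sum_n\|z(n)\|\,\|r(n)\|=O(\delta^{1/10}). \tag{17}$$

For fixed $k$, we have $\limsup_N\|A^k\|\le k+1$ almost surely [18]. Using one large $k$ and submultiplicativity, w.h.p. $\|W_1^j\|\le C(0.9)^j$ for all $j$. The norm $\|y\|_*=\sup_{j\ge0}(0.9)^{-j}\|W_1^jy\|$ therefore lies between $\|y\|$ and $C\|y\|$, and

$$\|z(n)\|_*\le0.9\,\|z(n-1)\|_*+C\min\big(\|z(n)\|,\|r(n)\|\big).$$

Taking $\ell^2$ norms in $n$ yields $1\le C\sum_n\|z(n)\|\|r(n)\|$. For small $\delta$, this contradicts (17). ∎

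Theorem 6 has limits. It concerns certificates in the sense of Definition 2, and makes no claim about all polynomial-time algorithms. It does not apply to conditions that exploit a particular $W_{\rm in}$ or a restricted input range. The weight law is fixed, so connectivity tending to zero is not covered. The exponent $c$ is small, and we have not optimized it.

## V. Conclusion

We determined the reach of low-order SOS certificates of the ESP that hold for all inputs. For every fixed centered sub-Gaussian weight law, a full quadratic form reduces the gap found in [7] from 2 to $\sqrt2$. Raising the order as far as $N^c$, even with state-dependent Lyapunov functions, increases the certified nominal spectral radius by at most $2N^{-c}$. For Gaussian weights the ESP persists on a fixed interval beyond this point, so there the remaining gap is partly a limit of the method of proof.
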